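# Online Projection and the Cost of a Cutting Plane: OMv-Tight Bounds for $2^{\sqrt d}$ to $2^d$ Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the time needed to find a point in a convex set in $\mathbb R^d$ when its separation oracle draws its normals from an unknown set of $N\le 2^d$ vectors. Let $\kappa$ be the usual condition parameter, with $\log\kappa\le \mathrm{poly}(d)$. We give a randomized cutting plane method with $O(d\log\kappa)$ oracle calls and $d^{2+o(1)}(\log N+\sqrt d)\log\kappa$ real arithmetic operations. The term $\sqrt d$ uses the recent bound $\alpha\ge1/2$ on the dual exponent of matrix multiplication.

We also prove a lower bound of $d^{2-o(1)}\log N\log\kappa$ for $\log N=d^\lambda$, $0<\lambda\le1$. It assumes the integer online matrix-vector (OMv) hypothesis and lets the oracle's choice of cut depend on earlier queries. In this setting the two bounds determine the exponent for all $1/2\le\lambda\le1$. Under the same hypothesis, we show that sampling is an optimal way to apply a projection with a coordinate-wise embedding guarantee, provided that the answer must lie in the range of the projection.

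## 1 INTRODUCTION

In online matrix-vector multiplication (OMv) (Henzinger et al., 2015), an $n\times n$ matrix is fixed, vectors arrive one at a time, and each product is due before the next vector is shown. Second-order optimization methods meet this problem with a projection matrix $P$. Fast interior point methods avoid its $n^2$ cost by replacing $Ph$ with a random approximation (Cohen et al., 2019; Lee et al., 2019; Song and Yu, 2021).

Qin et al. (2023) call this task online projection matrix-vector multiplication (OPMv) and place the known approximations in one framework. A sketch or sample of size $b$ costs $O(nb)$ and has error about $\|h\|_2/\sqrt b$ in any fixed direction. They stress that sketching on the right keeps the iterates feasible, and they list the coordinate-wise nature of the guarantee as a limitation.

This leaves two questions. Is $nb$ the true price of such a guarantee? And what does optimization cost when the directions to be protected form an exponentially large, unknown family?

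The second question is about cutting plane methods. Here an oracle separates queries from a convex set, which contains a ball of radius $r$ centered within distance $R$ of the origin. With $\kappa=dR/r$, the best published bound is $O(d\log\kappa)$ calls and $O(d^3\log\kappa)$ time (Jiang et al., 2020). Those authors remark that the techniques used for linear programs appear inapplicable, and they conjecture that their running time is optimal.

We show that the cost is governed by the number $N$ of possible normals. Let $\alpha$ be the dual exponent of matrix multiplication and $\bar\alpha=\min\{\alpha,1/2\}$. Time means real arithmetic operations, and Section 3 gives the precise model.

**Theorem 1.1 (Upper bound).** *Suppose $\log N\le d$ and $\log\kappa\le\mathrm{poly}(d)$. With high probability, the feasibility problem with $N$ normals (Definition 3.1) can be solved with $O(d\log\kappa)$ oracle calls in time*
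$$d^{2+o(1)}\cdot(\log N+d^{1-\bar\alpha})\cdot\log\kappa .$$

**Theorem 1.2 (Lower bound).** *Assume integer OMv (Hypothesis 3.2). Fix $\lambda\in(0,1]$, $\gamma\ge0$ and $\delta>0$, and let $\log N=\lceil d^\lambda\rceil$ and $\kappa=d^{6\lceil d^\gamma\rceil}$. No algorithm solves the problem of Definition 3.1, whose oracle may depend on earlier queries, with probability $2/3$ in time $O(d^{2+\lambda+\gamma-\delta})$.*

Two recent preprints prove $\alpha\ge1/2$ (Uznański, 2026; Amanov et al., 2026). Under the hypothesis, the exponent is therefore exactly $2+\lambda+\gamma$ for all $\lambda\in[1/2,1]$. The earlier bound $\alpha>0.321$ (Vassilevska Williams et al., 2024) gives the same conclusion for $\lambda\in[0.679,1]$.

Our contributions are the following.

- We give a sketching data structure whose errors have a fixed sign, and a cutting plane method that tolerates such errors. Together they prove Theorem 1.1.
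- We reduce exact OMv to feasibility with few normals, with no restriction on the number of oracle calls. This proves Theorem 1.2.
- We show that, under integer OMv, the query time $nb$ is optimal for OPMv data structures whose answers stay in the range of $P$ (Theorem 6.2).

### 1.1 Related Work

**Cutting Plane Methods.** Vaidya (1989) obtained $O(d\log\kappa)$ calls at the cost of one matrix inversion each. Lee et al. (2015) and Jiang et al. (2020) reduced this cost to about $d^2$, the latter with a layered data structure. A recent preprint gives a deterministic method with quadratic work per iteration (arXiv:2612.37288). Our determinant estimate uses the ordering argument of Atkinson and Vaidya (1995). Our outer loop resembles rescaled perceptron algorithms (Dunagan and Vempala, 2008).

**Linear Programming and Sketching.** Explicit linear programs can now be solved in matrix multiplication time (Jiang et al., 2026). That result needs the whole constraint matrix. We eliminate variables by Schur complements, as Qin et al. (2023) do. We track large coordinates over dyadic time intervals, following van den Brand et al. (2020).

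**Lower Bounds.** Jiang et al. (2023) used iterative refinement to show that online projection with constant *relative* $\ell_2$ error is OMv-hard. We refine from much weaker answers, whose noise can exceed the signal by a polynomial factor. Our hard instances combine a subspace constraint with vectors revealed in stages. This pattern appears in the memory lower bound of Marsden et al. (2022).

**Roadmap.** Section 2 outlines the ideas and Section 3 collects tools. Sections 4 and 5 give the data structure and the cutting plane method. Section 6 treats lower bounds and Section 7 gives an application. Sections 8 and 9 discuss limitations and conclude.

**Notations.** We write $\|\cdot\|$ for the Euclidean norm and take logarithms in base 2. The notation $\widetilde O$ hides powers of the logarithm of the dimension. "With high probability" means with probability $1-d^{-c}$ for any desired constant $c$.

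## 2 TECHNICAL OVERVIEW

**One Sketch per Time Scale.** A sketch with about $\log N$ rows protects one vector against all $N$ normals. Over $\tau$ cuts, however, the oracle chooses among $N^\tau$ sequences, which calls for $\tau\log N$ rows. We give each dyadic interval of $\tau$ cuts a sketch of that size, computed from the sketch of its parent. Every level of this tree costs about $d\log N$ per cut.

**Errors with a Sign.** Our cutting plane method minimizes a quadratic energy, so its geometry is a single inverse matrix $K$. The sketched inverse overestimates $K$ on the span of the recent cuts. Replacing one sketch by the next can only lower the estimate on that span. The sketching error therefore acts as a nonnegative penalty, and changing sketches never costs energy.

**From Cuts to Exact Products.** For the lower bound we confine the solver to the graph $\{(v,Mv)\}$ of a matrix. We then use cuts to steer $v$ toward a vector $q$ of our choice. With $2^{O(\ell)}$ normals we can bound the error on each block of $\ell$ coordinates, which gives correlation about $\sqrt{\ell/d}$ with $q$. Combining about $d/\ell$ solvers gives nearly constant correlation, and refinement then recovers $Mq$. Since $Mq$ costs $d^2$, each solver must pay about $d\ell$ per vector.

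## 3 PRELIMINARY

We work in the real RAM with $+,-,\times,\div,\sqrt{\cdot}$, comparisons and random bits. An oracle call is charged $d$ operations.

**Definition 3.1 (Feasibility with $N$ normals).** The input consists of $d\ge2$, $N$ and radii $R\ge r>0$. We set $\kappa=dR/r$. Two unknown objects are fixed in advance:

- a set $\mathcal D\subset\mathbb R^d$ of at most $N$ nonzero vectors;
- a convex set $\mathcal X$ containing a ball of radius $r$ whose center has norm at most $R$.

The oracle accepts a query $x\in\mathcal X$. For $x\notin\mathcal X$ it returns some $a\in\mathcal D$ with $\langle a,y\rangle\le\langle a,x\rangle$ for all $y\in\mathcal X$. Its choice may depend on all earlier queries. The goal is to output a point of $\mathcal X$.

The main example is a system of $N$ linear inequalities with an oracle that returns any violated one.

**Hypothesis 3.2 (Integer OMv).** *For no constant $\delta>0$ can a randomized algorithm do the following in total time $O(n^{3-\delta})$ with success probability $2/3$. It reads $M\in\{0,1\}^{n\times n}$ and then $h_1,\dots,h_n\in\{0,1\}^n$, and it outputs each $Mh_t\in\mathbb Z^n$ before reading $h_{t+1}$.*

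The integer product determines the Boolean one. So the Boolean conjecture of Henzinger et al. (2015), taken in the same machine model, implies this hypothesis.

**Fact 3.3 (Rectangular multiplication).** *A matrix product whose three dimensions are $n$, $n$ and at most $n^\alpha$, in any order, takes time $n^{2+o(1)}$. Square multiplication, and inversion and Cholesky factorization of positive definite matrices, take time $O(n^{2.38})$.*

**Lemma 3.4 (Fast embedding).** *Let $n,k\le\mathrm{poly}(d)$, $k\ge\sqrt d$ and $1/\mathrm{polylog}(d)\le\xi\le1$. There is a random matrix $\Pi$ with $n$ columns and $\widetilde O(k)$ rows, applicable to a vector in time $\widetilde O(n+k)$, with the following property. For any fixed $2^k$ subspaces of dimension at most $k$, with high probability*
$$\|y\|^2\le\|\Pi y\|^2\le(1+\xi)\|y\|^2\quad\text{on all of them.}$$

Indeed, a subsampled Hadamard matrix has the restricted isometry property (Rudelson and Vershynin, 2008). With random column signs it preserves the norms of any $2^{O(k)}$ fixed vectors (Krahmer and Ward, 2011). Apply this to $1/4$-nets of the unit spheres of the subspaces, and rescale. If this needs more than $n$ rows, take $\Pi=I$.

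**Lemma 3.5 (CountSketch; Charikar et al., 2002).** *For $n\le\mathrm{poly}(d)$ there is a random linear map with $O(k\log d)$ rows and $O(\log d)$ nonzeros per column with the following property. From the image of a fixed $v\in\mathbb R^n$, all coordinates of $v$ can be estimated within $\|v\|/\sqrt k$ in time $\widetilde O(n)$, with high probability.*

**Fact 3.6.** *If $B$ has full column rank, then $\min\{\|\zeta\|^2:B^\top\zeta=p\}=p^\top(B^\top B)^{-1}p$.*

## 4 MONOTONE SKETCHING

In Sections 4 and 5 and Appendix A, let $\ell=\max\{\log N,d^{1-\bar\alpha}\}$, and let $m$ be the largest power of two with $m\le d/\ell$. Then $m\le d^{\bar\alpha}\le\sqrt d\le\ell$.

**Theorem 4.1.** *Let $F$ be a given matrix with $\widetilde O(d)$ rows and $d$ columns, and let $K=F^\top F$. Let $\mathcal U$ be an unknown union of $N$ fixed two-dimensional subspaces. There is a data structure that receives adaptively chosen $a_1,\dots,a_m\in\mathcal U$ and holds a symmetric matrix $\widetilde K_t$ after $t$ insertions. With high probability, for all $0\le t<m$ and $v\in V_{t+1}:=\mathrm{span}(a_1,\dots,a_{t+1})$,*
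$$v^\top Kv\ \le\ v^\top\widetilde K_{t+1}v\ \le\ v^\top\widetilde K_tv\ \le\ 2\,v^\top Kv. \tag{1}$$
*For $t<m$, it provides the Gram matrix $(a_i^\top\widetilde K_ta_j)_{i,j\le t}$, and it applies $\widetilde K_t$ to any vector in time $\widetilde O(d\ell)$. Initialization, all insertions and all Gram matrices together take time $d^{2+o(1)}$.*

*Proof.* **Construction.** Consider the binary tree of dyadic subintervals of $\{1,\dots,m\}$. A node $I$ is built once all vectors before $I$ have arrived. It stores matrices $U_I$ and $F_I$, where $F_I$ annihilates all vectors before $I$. It represents
$$G_I=U_I^\top U_I+F_I^\top F_I .$$
At the root, $U_I$ is empty and $F_I=F$. A child $I'$ of $I$, of length $\tau$, is built as follows.

- If $I'$ is the left child, put $U_{I'}=U_I$ and $F^\circ=F_I$.
- If $I'$ is the right child, let the columns of $Q$ be an orthonormal basis for the span of the vectors $F_Ia_j$, with $j$ in the left child. Append the rows of $Q^\top F_I$ to $U_I$ to form $U_{I'}$, and put $F^\circ=F_I-QQ^\top F_I$.

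In both cases $U_{I'}^\top U_{I'}+F^{\circ\top}F^\circ=G_I$, and $F^\circ$ annihilates all vectors before $I'$. Now draw a fresh $\Pi$ from Lemma 3.4 with $k=\lceil2\tau\ell\rceil$ and $\xi=1/(2+2\log m)$, and put $F_{I'}=\Pi F^\circ$.

Set $\widetilde K_t=G_{\{t+1\}}$ for $t<m$, and $\widetilde K_m=K$.

**Correctness.** The space $F^\circ V_{\max I'}$ is spanned by the images of the $\tau$ vectors in $I'$. It thus lies in one of $N^\tau$ subspaces of dimension at most $2\tau$, all determined before $\Pi$ is drawn. So with high probability, however these vectors are chosen,
$$G_I\preceq G_{I'}\preceq(1+\xi)G_I\quad\text{as forms on }V_{\max I'}.$$

Fix $v\in V_{t+1}$. Along the path from the root to the leaf $t+1$, the value $v^\top G_Iv$ starts at $v^\top Kv$ and never decreases. It grows by a total factor of at most $(1+\xi)^{\log m}<2$. This proves (1) when $t+1=m$.

Otherwise let $I$ be the lowest common ancestor of the leaves $t+1$ and $t+2$. The leaf $t+2$ is the leftmost leaf below the right child of $I$. Along that branch $U$ does not change and every $F$-matrix annihilates $v$. Hence $v^\top\widetilde K_{t+1}v=v^\top G_Iv$, which proves (1).

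**Running time.** The parent of a node of length $\tau$ has an $F$-matrix with $\widetilde O(\tau\ell)$ rows. This includes the root, since $d<2m\ell$. Building the node takes $O(1)$ products with dimensions $\widetilde O(\tau\ell)$, $d$ and $\tau$.

From $\tau\le d^{\bar\alpha}$ and $\ell\ge d^{1-\bar\alpha}$ we get $\tau\le(\tau\ell)^{\bar\alpha}$. Splitting into blocks of side $\tau\ell$, Fact 3.3 bounds each product by $d^{1+o(1)}\tau\ell$. Gram–Schmidt costs $\widetilde O(\tau^3\ell)\le\widetilde O(d\tau\ell)$, and applying $\Pi$ costs $\widetilde O(d\tau\ell)$. Each level of the tree therefore costs $d^{1+o(1)}m\ell\le d^{2+o(1)}$.

A leaf stores $m+\widetilde O(\ell)$ rows, which gives the time for applying $\widetilde K_t$. The required Gram matrix is that of the vectors $U_{\{t+1\}}a_i$. Only $\widetilde O(m)$ rows of $U$-matrices are ever created, so their inner products with all the $a_i$ cost $\widetilde O(m^2d)$. Forming all Gram matrices costs $O(m^4)$. Both are $\widetilde O(d^2)$. ∎

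## 5 A CUTTING PLANE METHOD

### 5.1 Reduction to One Phase

We first homogenize. Given $(x',s)\in\mathbb R^{d+1}$ with $s\le0$, we answer with the *cut* $e_{d+1}$. If $s>0$, we query $x=Rx'/s$. We stop if $x$ is accepted, and otherwise turn the answer $a$ into the cut $(-a,\langle a,x\rangle/R)$.

Every cut is nonzero and has nonpositive inner product with the point that produced it. It lies in one of the $N$ planes $\mathrm{span}\{(a,0),e_{d+1}\}$. It also has nonnegative inner product with every point of
$$\mathcal G=\{(sy/R,\ s):\ y\text{ in the promised ball},\ 1/4\le s\le1/3\}.$$
The set $\mathcal G$ lies in the unit ball and fills at least a $\frac1{24}(r/4R)^d$ fraction of it.

From now on $d$ denotes the new dimension. Let $T=\lceil c_0d\log d\rceil$ for a large constant $c_0$.

**Lemma 5.1 (One phase).** *Given an invertible $C\in\mathbb R^{d\times d}$, there is a procedure that uses at most $T$ cuts and time $d^{2+o(1)}\ell$. With high probability it either finds an accepted point or returns $H\succ0$ such that*

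1. *$\det H\ge(1+2^{-9})^{T/2}\det(C^\top C)$;*
2. *$y^\top Hy\le T$ for every $y\in\mathcal G$ with $\|Cy\|\le1$.*

*Proof of Theorem 1.1.* Start with $C=I$. After each phase, replace $C$ by a Cholesky factor with $C^\top C=H/T$. By item 2, the ellipsoid $\{y:\|Cy\|\le1\}$ always contains $\mathcal G$. By item 1, each phase multiplies its volume by at most $(1+2^{-9})^{-T/4}T^{d/2}\le d^{-d}$. Hence an accepted point is found within $O(\log\kappa/\log d)$ phases. ∎

### 5.2 The Algorithm

A phase keeps rows $a_i$, which are positive multiples of its cuts, and a number $z_i$ for each row. A row starts out *active*. It may later be *frozen*, after which its $z_i$ never changes. Define
$$w=\sum_i(1+z_i)a_i,\qquad \Phi=\|C^{-\top}w\|^2+\sum_{i\text{ active}}z_i^2,\qquad H=C^\top C+\sum_{i\text{ active}}a_ia_i^\top .$$
We call $\Phi$ the energy. The phase starts with no rows and returns $H$ after $T$ cuts.

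**Windows.** The phase is divided into windows. The rows active at the start of a window are called *old*, and they form a matrix $A$. Rows added during the window are *new*. Put
$$K=(C^\top C+A^\top A)^{-1},\qquad F=\begin{bmatrix}CK\\ AK\end{bmatrix},\qquad g=\sum_{j\text{ new}}(1+z_j)a_j .$$
Then $F^\top F=K$. Each window runs a fresh copy of Theorem 4.1 on $F$. Writing $\widetilde K$ for its current matrix, we work with the surrogate energy
$$\widetilde\Phi=\Phi+g^\top(\widetilde K-K)g .$$

For a cut $a$ and a change $\Delta$ of the active $z_i$, let
$$\Delta w=a+\sum_{i\text{ active}}\Delta_ia_i,\qquad \Delta g=a+\sum_{j\text{ active, new}}\Delta_ja_j,$$
$$Q_a(\Delta)=\|C^{-\top}\Delta w\|^2+\|\Delta\|^2+\Delta g^\top(\widetilde K-K)\Delta g .$$

**Algorithm 1** One step, with $\epsilon=1/16$.

1. Let $z^*$ minimize $\widetilde\Phi$ over the active $z_i$, and let $\Gamma=\widetilde\Phi(z)-\widetilde\Phi(z^*)$.
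2. If $\Gamma>\epsilon^2$, make a *move*: set $z\leftarrow z+(\epsilon/\sqrt\Gamma)(z^*-z)$.
3. Otherwise make a *cut*:
   - Set $z\leftarrow z^*$. Query $x=(C^\top C)^{-1}w+(\widetilde K-K)g$ and receive $a$.
   - Let $\Delta$ minimize $Q_a$, and let $\rho=\epsilon/\sqrt{Q_a(\Delta)}$.
   - Set $z\leftarrow z+\rho\Delta$. Add the row $\rho a$ with $z$-value $0$, and insert it into the data structure.
4. Freeze every inspected row with $|z_i|\ge1/4$.

**Inspection.** Let $\vartheta=1/(16(1+\log m))$. In the $t$-th step of a window we inspect every active new row. We inspect an active old row if, for some power of two $\tau$ dividing $t$, its $z_i$ differs by at least $\vartheta$ from its value $\tau$ steps earlier.

A window closes after $m$ steps, or once more than $m$ rows have been frozen in it, or when the phase ends. At that point all active rows are inspected and line 4 is applied to them.

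### 5.3 Correctness

We condition on (1) holding in every window. In particular $\widetilde\Phi\ge\Phi\ge0$.

**Lemma 5.2.** *The following hold throughout a phase.*

1. *A move lowers $\widetilde\Phi$ by at least $\epsilon^2$, and freezing a row lowers it by at least $1/16$. A cut raises it by at most $\epsilon^2$. Starting a new window does not raise it.*
2. *A step changes $z$ by at most $2\epsilon$ in Euclidean norm, and $|z_i|\le1/2$ for all rows.*
3. *A row $a_i$ satisfies $a_i^\top H^{-1}a_i\ge\epsilon^2/2$, where $H$ is taken just before the row is added.*

*Proof.* By (1), $\widetilde K-K$ is nonnegative on the span of the new rows and the next cut. So the quadratic part of $\widetilde\Phi$ dominates $\|\Delta\|^2$. This gives $\Gamma\ge\|z-z^*\|^2$ and $Q_a(\Delta)\ge\|\Delta\|^2$.

A move with $s=\epsilon/\sqrt\Gamma<1$ therefore has length at most $\epsilon$. It lowers $\widetilde\Phi$ by $(2s-s^2)\Gamma\ge\epsilon\sqrt\Gamma\ge\epsilon^2$.

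In a cut, passing to $z^*$ has length at most $\epsilon$ and does not raise $\widetilde\Phi$. At $z^*$ the derivatives in the active $z_i$ vanish. The derivative for adding a multiple of $a$ to both $w$ and $g$ is $2\langle a,x\rangle\le0$. Adding the row and $\rho\Delta$ thus changes $\widetilde\Phi$ by
$$2\rho\langle a,x\rangle+\rho^2Q_a(\Delta)\le\epsilon^2,$$
and $\|\rho\Delta\|\le\epsilon$. By (1), the update of $\widetilde K$ does not raise $g^\top\widetilde Kg$.

Freezing removes a term $z_i^2\ge1/16$. A new window replaces $\widetilde\Phi$ by $\Phi$. This proves item 1 and the bound on the length of a step.

Consider a row that is active at the end of a step. At its last inspection it had $|z_i|<1/4$. The time since then splits into at most $2(1+\log m)$ dyadic intervals, and over each of them $z_i$ changed by less than $\vartheta$. So $|z_i|<3/8$. The next step adds at most $2\epsilon=1/8$, which proves item 2.

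For item 3, let $Q^0_a(\Delta)=\|C^{-\top}\Delta w\|^2+\|\Delta\|^2$. Fact 3.6 gives $\min Q^0_a=a^\top H^{-1}a>0$. Moreover,
$$\Delta g=C^\top(C^{-\top}\Delta w)-\sum_{i\text{ active, old}}\Delta_ia_i ,$$
so Fact 3.6 also gives $\Delta g^\top K\Delta g\le Q_a^0(\Delta)$. By (1), $Q^0_a\le Q_a\le2Q^0_a$. Hence $\rho^2a^\top H^{-1}a\ge\epsilon^2/2$. ∎

*Proof of Lemma 5.1.* The energy starts at $0$. By Lemma 5.2, a phase has at most $T$ moves and at most $16\epsilon^2T=T/16$ frozen rows, and $\Phi\le\epsilon^2T$ throughout.

List the rows that are active at the end in order of insertion. There are at least $T/2$ of them. When one of them was added, all its predecessors in the list were active. So item 3 of Lemma 5.2 also holds with $H$ replaced by the smaller matrix formed from $C^\top C$ and those predecessors. By the matrix determinant lemma, each row in the list multiplies the determinant by at least $1+\epsilon^2/2=1+2^{-9}$.

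Now let $y\in\mathcal G$ with $\|Cy\|\le1$. Every $\langle a_i,y\rangle$ is nonnegative and $1+z_i\ge1/2$. Therefore
$$\sum_i\langle a_i,y\rangle\le2\langle w,y\rangle\le2\|C^{-\top}w\|\le2\epsilon\sqrt T ,$$
and $y^\top Hy\le1+4\epsilon^2T\le T$. The running time is proved in Appendix A. ∎

## 6 LOWER BOUNDS

We use the following standard form of the hypothesis.

**Lemma 6.1.** *Let $c\ge1$ and $\delta>0$ be constants. Suppose that any $p\times p$ matrix over $\{0,1\}$ can be preprocessed in time $O(p^c)$, so that for some $L=L(p)\le p^c$ the following holds. Any fixed sequence of $L$ online queries in $\{0,1\}^p$ is answered exactly, with probability $2/3$, in time $O(Lp^{2-\delta})$. Then Hypothesis 3.2 is false.*

*Proof.* Split an $n\times n$ matrix into blocks of side $p=\lfloor n^{1/c}\rfloor$. Keep $O(\log n)$ independent copies of the data structure for each block, and take majority answers. After every $L$ queries, undo all changes made since preprocessing. The total time is $\widetilde O((n/p)^2\cdot np^{2-\delta})=\widetilde O(n^{3-\delta/c})$. ∎

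Call an OPMv data structure for $P=A^\top(AA^\top)^{-1}A\in\mathbb R^{n\times n}$ *feasible with parameter $b$* if it has the following property. On any fixed query sequence, its answer $y$ to a query $h$ lies in the range of $P$ and satisfies
$$\mathbb E\,\langle g,y-Ph\rangle^2\le\|g\|^2\|h\|^2/b\quad\text{for every fixed }g .$$
The sampled product $PDh$ of Cohen et al. (2019) has this property and takes expected time $O(nb)$. See the second-moment calculation in Lemma G.1 of Qin et al. (2023).

**Theorem 6.2.** *Assume Hypothesis 3.2, and fix $\lambda\in(0,1]$ and $\delta>0$. No feasible data structure with parameter $b=n^\lambda$ has polynomial preprocessing time and answers $n$ queries in expected time $O(n^{1-\delta}b)$ per query.*

*Proof.* We may assume $\delta<\lambda$ and $b\ge16$. Given $M\in\{0,1\}^{p\times p}$, let $n=2p$, $\widehat M=M/p$ and $A=[I\ \ \widehat M^\top]$. The range of $P$ is $\{(v,\widehat Mv)\}$. The first half of $P(u,0)$ is $Gu$, where $G=(I+\widehat M^\top\widehat M)^{-1}$ satisfies $I/2\preceq G\preceq I$. So the answer $(v,\widehat Mv)$ to the query $(u,0)$ satisfies
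$$\mathbb E\langle u,v\rangle\ge\|u\|^2/4,\qquad \mathbb E\|v\|^2\le2(1+p/b)\|u\|^2\le6(p/b)\|u\|^2 .$$
With $\eta=b/(24p)$, this gives $\mathbb E\|u-\eta v\|^2\le(1-\eta/4)\|u\|^2$.

To compute $Mh$, start from $u=h$ and repeat $u\leftarrow u-\eta v$ for $O((p/b)\log p)$ rounds. Use an independent copy of the data structure for each round, so that the queries to a copy are independent of its coins. With high probability the final $u$ has norm at most $p^{-2}$. Then $p\eta\sum\widehat Mv$ rounds to $Mh$.

The expected time per product is $\widetilde O(p^{2-\delta})$. Markov's inequality and Lemma 6.1 finish the proof. ∎

A cutting plane solver gives no distributional guarantee, so Theorem 1.2 must obtain a similar contraction from the cuts alone. We prove it in Appendix B.

## 7 APPLICATION: EMPIRICAL RISK MINIMIZATION

Structured prediction with $n$ examples and label set $\mathcal Y$ leads to the empirical risk
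$$f(\theta)=\sum_{i=1}^n\max_{y\in\mathcal Y}\big(\langle\phi_{i,y},\theta\rangle+c_{i,y}\big).$$
It is commonly minimized by cutting planes (Joachims et al., 2009). This function is a maximum of $N=|\mathcal Y|^n$ affine functions.

**Corollary 7.1.** *Let $f$ be a maximum of $N\le2^{d-1}$ affine functions on $\mathbb R^d$, with an oracle that returns a maximizing piece. Let $2^{-\mathrm{poly}(d)}\le\delta<1$. With high probability, one can minimize $f$ over $[-1,1]^d$ to within $\delta$ times its range on that cube. This takes $O(d\log(d/\delta))$ calls and time $d^{2+o(1)}(\log N+d^{1-\bar\alpha})\log(d/\delta)$.*

*Proof.* Let $\theta^*$ be a minimizer and let $\mathcal X$ be the set of points of the cube with the required accuracy. By convexity, $\mathcal X$ contains $(1-\delta)\theta^*+\delta[-1,1]^d$. So we may take $r=\delta$ and $R=\sqrt d$.

Answer a query outside the cube with a facet normal, and a query inside it with the gradient of a maximizing piece. This is a valid oracle with $N+2d$ normals until the first query in $\mathcal X$. Run Theorem 1.1 up to its call and time bounds, and return the best query in the cube. ∎

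The time spent outside the oracle is thus truly subcubic per bit of accuracy whenever $n\log|\mathcal Y|\le d^{1-\Omega(1)}$.

## 8 LIMITATION

Our bounds do not match when $\log N$ is polynomially smaller than $\sqrt d$. They count exact real operations, and we do not analyze bit complexity.

Both lower bounds are conditional. Theorem 1.2 uses an oracle that depends on earlier queries. It does not cover oracles that return function values or a most violated constraint. Theorem 6.2 needs answers in the range of $P$, so it does not cover sketching on the left.

## 9 CONCLUSION

Coordinate-wise accuracy is enough to run a cutting plane method against an exponentially large, unknown family of normals. For $\sqrt d\le\log N\le d$, and given $\alpha\ge1/2$, the cost is $d^{1+o(1)}\log N$ per cut. Under integer OMv, no algorithm for general history-dependent oracles improves the total time by a polynomial factor.

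# Appendix

**Roadmap.** Appendix A proves the running time in Lemma 5.1. Appendix B proves Theorem 1.2.

## A RUNNING TIME OF ONE PHASE

At the start of a window we hold $K$, $CK$, $Z=AK$ and all the $z_i$. Let $z^0$ be the vector of values of the old rows. Let $c$ be the sum of the old rows, plus $(1+z_i)a_i$ for each row frozen before the window. Then, throughout the window,
$$w=c+g+A^\top z_{\rm old}.$$
We compute $c$, $Kc$ and $\Phi$ in time $\widetilde O(d^2)$.

### A.1 Implementing One Step

Let $S$ be the set of old rows frozen in this window. At the start of a step, $|S|\le m$. The matrix $W=I-A_SKA_S^\top$ is positive definite because $C$ is invertible.

Fix the values of the new rows and put $p=c+g$. Minimizing over the active old values means minimizing $\|\zeta\|^2+\|z_{\rm old}\|^2$ subject to $C^\top\zeta-A^\top z_{\rm old}=p$, with $z_S$ fixed. The Lagrange conditions give
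$$\nu=W^{-1}(z_S+Z_Sp),\qquad q=p+A_S^\top\nu,\qquad \zeta=CKq,\qquad z_i=-(Zq)_i\quad(i\notin S).$$
The minimum is $p^\top Kp+\nu^\top W\nu$. After this elimination, the surrogate energy and the query point become
$$\widetilde\Phi=c^\top Kc+2(Kc)^\top g+g^\top\widetilde Kg+\nu^\top W\nu-\|z_S\|^2+\sum_{j\text{ active, new}}z_j^2, \tag{2}$$
$$x=Kc+\widetilde Kg+Z_S^\top\nu . \tag{3}$$
Neither formula requires the vector $Kg$.

Formula (2) is a quadratic in at most $m$ variables. Its coefficients come from two sources:

- the Gram matrix of Theorem 4.1;
- inner products of $Kc$ and the rows of $Z_S$ with $c$, the rows of $A_S$ and the new rows.

We extend these inner products in time $O(dm)$ whenever a row is added or frozen. Minimizing (2) takes time $O(m^3)\le O(dm)$, and evaluating (3) takes time $\widetilde O(d\ell)$.

The same elimination minimizes $Q_a$: replace $c$ and $z_S$ by $0$, and $g$ by $\Delta g$. This needs one more product, $\widetilde Ka$. On active old rows the minimizer again has the form $-(Zq')_i$ for an explicit $q'$.

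We store new and frozen values explicitly. Active old values are stored as
$$z_i=\theta z_i^0-(Zu)_i ,$$
with $(\theta,u)\in\mathbb R^{1+d}$ explicit and initially $(1,0)$. Every update in Algorithm 1 preserves this form and changes $(\theta,u)$ in time $O(d)$. Any single $z_i$ can be read in time $O(d)$.

Finally, we keep the current value of $\widetilde\Phi$ as a scalar, which together with (2) gives $\Gamma$. Its changes are those computed in the proof of Lemma 5.2. The change caused by updating $\widetilde K$ is found by applying $\widetilde K$ to $g$ before and after the update. This is unnecessary if the window closes.

The steps of one window therefore cost $\widetilde O(md\ell)=\widetilde O(d^2)$, apart from inspections.

### A.2 Finding the Rows to Inspect

Let $Y=[z^0,\,-Z]$, with the rows in $S$ set to zero. For each power of two $\tau\le m$, keep a CountSketch of the columns of $Y$ with $k=\lceil(4\tau/\vartheta)^2\rceil$. These sketches take time $\widetilde O(d^2)$ to build and $\widetilde O(d)$ to update when a row is frozen.

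Every $\tau$ steps, multiply the sketch by the change in $(\theta,u)$. By Lemma 5.2, the corresponding change in the active old values has norm at most $\tau$. So Lemma 3.5 estimates each of its coordinates within $\vartheta/4$. At most $(2\tau/\vartheta)^2$ estimates reach $3\vartheta/4$ in absolute value. We compute those coordinates exactly and so obtain precisely the rows to inspect.

This costs $\widetilde O(\tau^2d)$ per $\tau$ steps, hence $\widetilde O(m^2d)=\widetilde O(d^2)$ per window.

Until a sketch fails, the execution coincides with an ideal one that finds these rows directly. The ideal execution is independent of the CountSketch matrices. A union bound over its vectors shows that no sketch fails, with high probability.

### A.3 Closing a Window

We compute all the $z_i$ in time $\widetilde O(d^2)$ and freeze those with $|z_i|\ge1/4$. We then add the surviving new rows to $A$ and delete the frozen old rows, in batches $B$ of at most $m$ rows. The Woodbury identity gives
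$$K'=K\mp KB^\top(I\pm BKB^\top)^{-1}BK .$$
By Fact 3.3, this updates $K$, $CK$ and $AK$ in time $d^{2+o(1)}$ per batch.

A phase has at most $2T$ steps and $T/16$ frozen rows. It therefore has $O(T/m)=\widetilde O(\ell)$ windows and batches. Each costs $d^{2+o(1)}$, including the work of Theorem 4.1. The matrix computations at the two ends of the phase cost $\widetilde O(d^{2.38})$. The total is $d^{2+o(1)}\ell$, as claimed. ∎

## B PROOF OF THEOREM 1.2

Suppose that an algorithm $\mathcal A$ succeeds with probability $2/3$ within time $\mathcal T=O(d^{2+\lambda+\gamma-\delta})$. We may assume $\delta<\lambda$. We build a data structure as in Lemma 6.1 for $M\in\{0,1\}^{p\times p}$, with $p$ large. Set
$$d=2p,\quad \ell=\lfloor d^\lambda/5\rfloor,\quad B=\lceil p/\ell\rceil,\quad k=\lceil p^{1-\delta/2}\rceil,\quad E=\lceil d^\gamma\rceil,\quad \beta=\log p .$$
There are $kE$ *stages*, divided into epochs $0,\dots,E-1$ of $k$ stages each. A stage $t$ in epoch $e$ has scale $s_t=p^{-e}$. A probability is *negligible* if it is smaller than every inverse polynomial in $p$.

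Split the $p$ coordinates into $B$ blocks of size at most $\ell$. Let $\mathcal N$ consist of the vectors of norm at most $1$ that are supported on one block and have entries in $\frac1{2\sqrt\ell}\mathbb Z$. After scaling by $2\sqrt\ell$, these are integer vectors of $\ell_1$ norm at most $2\ell$. Hence $|\mathcal N|\le B2^\ell\binom{3\ell}{\ell}\le B2^{4\ell}$.

If $f$ is a unit vector supported on one block, rounding it toward zero gives $u\in\mathcal N$ with $\langle u,f\rangle\ge1/2$.

### B.1 One Run of the Solver

**Lemma B.1.** *Fix unit vectors $q_t$ that are orthonormal within each epoch, and vectors $u_t$ of norm at most $1$. There is a procedure, called a* run, *with polynomial preprocessing of $M$ and total time $\widetilde O(d^{2+\lambda+\gamma-\delta})$. At stage $t$ it receives $q_t$, $u_t$ and, if $t>1$, the exact product $Mq_{t-1}$. It then either dies or outputs vectors $w,\widehat w$ with*
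$$\langle q_t,w\rangle\ge\tfrac12,\qquad|\langle u_t,w\rangle|\le\beta,\qquad\|w\|^2\le4\beta^2B,\qquad\|\widehat w-Mw\|_\infty\le1/p .$$
*The last inequality may fail with negligible probability. The run survives all stages with probability at least $0.6$.*

*Proof.* **The instance.** Draw independent signs $\sigma_t$. Put $v_t=\sum_{j\le t}\sigma_js_jq_j$ and $v^*=v_{kE}$. In preprocessing, draw a sufficiently large polynomial number of uniform vectors $\rho\in\{\pm1\}^p$ and compute each $M^\top\rho$. Consider these inequalities in $(v,y)\in\mathbb R^{2p}$:

- (a) $|\langle\rho,y-Mv\rangle|\le p^{-E}$, for each $\rho$;
- (b) $\sigma_t\langle q_t,v-v_{t-1}\rangle\ge s_t/2$, for each $t$;
- (c) $\langle u,v-v_{t-1}\rangle\le\beta s_t$, for each $t$ and each nonzero $u\in\mathcal N\cup\{\pm u_t\}$.

Let $\mathcal X$ be defined by (a), (b), and those inequalities (c) that $v^*$ satisfies with slack at least $s_t$. There are at most $\mathrm{poly}(p)\,2^{4\ell}\le N$ inequalities.

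The point $(v^*,Mv^*)$ has norm at most $R:=p^2$. The epochs after that of $t$ contribute to $v^*$ a vector of norm at most $2s_t/\sqrt p\le s_t/4$. So this point satisfies (b) with slack at least $s_t/4$.

All normals have norm at most $p^2$, and all slacks are at least $p^{-E}$. Hence $\mathcal X$ contains the ball of radius $p^{-E-2}\ge dR/\kappa$ around this point. It is a valid instance.

**The simulated oracle.** We run $\mathcal A$ for at most $\mathcal T$ operations, and treat its final output as one more query. At stage $t$, a query $(v,y)$ is tested against:

- inequality (a), for $\lceil\log^2p\rceil$ unused vectors $\rho$;
- inequality (b) for $t$;
- inequality (c) for $t$, with $u=\pm u_t$ and with $u$ the rounding of each normalized nonzero block of $v-v_{t-1}$.

These tests take time $\widetilde O(p)$. If one fails, we return its normal to $\mathcal A$. If all pass, we output
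$$w=\sigma_t(v-v_{t-1})/s_t,\qquad\widehat w=\sigma_t(y-Mv_{t-1})/s_t .$$
We then suspend $\mathcal A$ and test the same query again at stage $t+1$. The run dies if $\mathcal A$ runs out of time or its final output fails a test.

There are at most $\mathcal T/d+kE+1$ rounds of tests. Updating $v_{t-1}$ and $Mv_{t-1}$ costs $O(p)$ per stage. Since $\delta<\lambda$, the time bound follows.

The first two claimed inequalities are tested directly. The tests on the blocks show that each block of $w$ has norm at most $2\beta$, which gives the third. If $\|y-Mv\|_\infty>p^{-E}$, then each unused $\rho$ violates (a) with probability at least $1/2$, as in Freivalds (1977). Since $s_t\ge p^{1-E}$, this gives the fourth.

**Survival.** A returned inequality fails to be a constraint of $\mathcal X$ only if it has type (c) and $\langle u,v^*-v_{t-1}\rangle>(\beta-1)s_t$. Stage $t$ and the later epochs contribute at most $2s_t$ to this inner product. So failure requires
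$$\sum_{j>t\text{ in the epoch of }t}\sigma_j\langle u,q_j\rangle>\beta-3 .$$
Up to stage $t$ the simulation has not read these signs, so $u$ is independent of them. By orthonormality, $\sum_j\langle u,q_j\rangle^2\le1$. Hoeffding's inequality bounds the probability by $e^{-(\beta-3)^2/2}$. This remains negligible after a union bound over all tests.

For the analysis, complete the simulation to a valid oracle for $\mathcal X$. It switches to arbitrary valid answers at the first such failure, or after the last stage. Against this oracle, $\mathcal A$ outputs a point of $\mathcal X$ in time with probability at least $2/3$. If no failure occurs, that point passes all remaining stages. So the run survives with probability at least $2/3-o(1)$. ∎

### B.2 Combining Runs

A *group* consists of $B\lceil\log^2p\rceil$ runs with independent coins, all of which receive the same vectors $q_t$. At each stage we visit the living runs in a fixed order and keep the sum $\Sigma$ of the outputs $w$ obtained so far in that stage. The next run receives $u_t=\Sigma/\|\Sigma\|$, or $u_t=0$ if $\Sigma=0$.

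Conditioned on the coins of the earlier runs, the inputs of a run form a fixed sequence. So Lemma B.1 applies to each run in turn. By a Chernoff bound, at least $B$ runs survive all stages, except with negligible probability.

Each output satisfies
$$\|\Sigma+w\|^2\le(\|\Sigma\|+\beta)^2+4\beta^2B .$$
By induction, $\|\Sigma\|\le\beta j+2\beta\sqrt{Bj}$ after $j$ outputs. For $j\ge B$, the average $\bar w=\Sigma/j$ therefore satisfies $\|\bar w\|\le3\beta$ and $\langle q_t,\bar w\rangle\ge1/2$. Hence
$$\Big\|q_t-\frac{\bar w}{18\beta^2}\Big\|^2\le1-\frac1{36\beta^2}. \tag{4}$$
Averaging the vectors $\widehat w$ gives $M\bar w$ to within $1/p$ in every coordinate.

### B.3 Answering Queries

A *chain* consists of $J=\lceil\log^4p\rceil$ groups, and it answers one query $h$ per stage. Put $h^{(0)}=h$. For $i=1,\dots,J$, write
$$h^{(i-1)}=h_\parallel+\mu q_t,\qquad\mu\ge0 .$$
Here $h_\parallel$ lies in the span of the vectors given to group $i$ earlier in this epoch, and $q_t$ is a unit vector orthogonal to them. If $\mu=0$, obtain $q_t$ by orthogonalizing the coordinate vector with the smallest projection on that span. This takes time $O(pk)$.

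Give $q_t$ to group $i$, obtain $\bar w$, and set $h^{(i)}=\mu\,(q_t-\bar w/(18\beta^2))$. Then
$$Mh^{(i-1)}=Mh_\parallel+\frac{\mu}{18\beta^2}M\bar w+Mh^{(i)} .$$
We compute $Mh_\parallel$ exactly in time $O(pk)$, from the exact products of the earlier vectors.

By (4), we always have $\mu\le\sqrt p$, and $\|h^{(J)}\|\le p^{-2}$. Summing over $i$ gives $Mh$ with coordinate error at most $J/\sqrt p+1/p<1/2$. Rounding recovers $Mh$ exactly.

The vectors $q_t$ given to group $i$ depend only on the queries and on the groups before $i$. This is the independence that Section B.2 requires.

It remains to supply the exact products $Mq_t$ before stage $t+1$. We keep $p$ independent chains and deal the queries to them cyclically. Once every chain has finished stage $t$, we multiply $M$ by all $pJ$ vectors $q_t$ together, in time $\widetilde O(p^{2.38})$.

The data structure has polynomial preprocessing time and answers $L=pkE$ queries, with negligible failure probability. Its time per query is
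$$\widetilde O\Big(\frac{B\,p^{2+\lambda+\gamma-\delta}}{kE}+pk+p^{1.38}\Big)=\widetilde O(p^{2-\delta/2}).$$
By Lemma 6.1, this contradicts Hypothesis 3.2. ∎
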